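\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof:\ \ }}{\hfill$\Box$\par\medskip}
\newcommand{\nvalue}{\mbox{\sc NValue}}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}}
\newcommand{\uses}{\mbox{\sc Uses}}
\newcommand{\disjoint}{\mbox{\sc Disjoint}}
\newcommand{\valsym}{\mbox{\sc ValSymBreak}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\val}{\mathit{val}}

\title{A Short Proof that Propagating NValue is\\
Fixed-Parameter Tractable in the Number of Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bessiere {\it et al.} that
enforcing domain consistency on the \nvalue\ constraint is
fixed-parameter tractable in the total number of values, $k$. The proof
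computes one expectation in two ways, and needs no automaton,
decomposition or matching. It keeps the factor $2^k$ in the running time
whilst reducing the space from exponential to polynomial. Similar counting
handles \uses\ and \disjoint. Finally, we show by a direct recursion that
propagating the lexicographic constraints for a given set of value
symmetries is fixed-parameter tractable in the size of that set. These
last three algorithms also run in polynomial space, but their running
times grow faster in the parameter than those of the originals.
\end{abstract}

\section{Introduction}

Constraint solvers owe much of their strength to global constraints, whose
propagators reason about many variables at once. For some of these, like
\alldiff, every value that belongs to no solution can be pruned in
polynomial time \citep{regin}. For others this task is NP-hard. A standard
example is \nvalue, which counts the distinct values taken by a sequence
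of variables \citep{pachet,filtering}.

\citet{source} showed that several such constraints become tractable when
a natural parameter is small. Their leading result (their Theorem~1) is
that \nvalue\ is fixed-parameter tractable to propagate in the total
number of values. Their paper does not name a main theorem, and we take
this to be it. The proof builds an automaton whose states are sets of
values, and then calls on a result of \citet{qw} to propagate this
automaton by decomposition.

In this paper, we replace both steps with one identity of
inclusion--exclusion type. The identity counts the solutions outright, and
its terms can be evaluated one at a time in polynomial space. The whole
argument is the proof of Theorem~\ref{thm:nvalue} below, which depends on
none of the later sections. In those sections we sharpen the polynomial
factor in the running time, treat \uses\ and \disjoint, and give a direct
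proof of the result on value symmetry singled out in the abstract of
Bessiere {\it et al.} (their Theorem~7). We do not revisit their other
results.

\section{Formal background}

A constraint restricts the values of a sequence of distinct variables.
Each variable $X$ has a finite, non-empty domain $\dom(X)$, which is
listed in the input. For variables $X_1,\ldots,X_n$ we write
$D_i=\dom(X_i)$ and $d=\max_i|D_i|$. A \emph{tuple} is an element $a$ of
$D_1\times\cdots\times D_n$, and $\val(a)=\{a_1,\ldots,a_n\}$ is its set
of values. A \emph{solution} is an assignment from the domains that
satisfies the constraint, and a \emph{support} for $X=v$ is a solution in
which $X$ takes the value $v$. To enforce \emph{domain consistency} is to
remove all values that have no support.

A problem is \emph{fixed-parameter tractable} in $k$ if it can be solved
in time $f(k)$ times a polynomial in the input size, where $f$ is
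computable and the polynomial does not depend on $k$. We write such a
bound as $O^*(f(k))$.

As usual, it is enough to decide whether a solution exists. To test $X=v$
for support, we run this decision procedure with $\dom(X)$ replaced by
$\{v\}$, which increases none of the parameters considered here. One test
per variable and value suffices, since removing unsupported values
destroys no solution.

\section{Counting values}

The constraint $\nvalue([X_1,\ldots,X_n],N)$ holds iff
$N=|\{X_1,\ldots,X_n\}|$. Let $U=\bigcup_i D_i$.

\begin{theorem}\label{thm:nvalue}
Domain consistency on $\nvalue([X_1,\ldots,X_n],N)$ can be enforced in
$O^*(2^k)$ time and polynomial space, where $k=|\bigcup_i\dom(X_i)|$. In
particular, the problem is fixed-parameter tractable in $k$.
\end{theorem}

\begin{proof}
Put each value of $U$ into a random set $T$ independently with probability
$z$, and count the tuples whose values all lie in $T$. A given tuple $a$
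is counted with probability $z^{|\val(a)|}$. For a given $T$, the count is
$\prod_i|D_i\cap T|$. The expected count is therefore
\begin{equation}\label{eq:main}
\sum_{a} z^{|\val(a)|}
\;=\;
\sum_{T\subseteq U} z^{|T|}(1-z)^{k-|T|}\prod_{i=1}^n|D_i\cap T| .
\end{equation}
This holds for all $z\in[0,1]$, so the two sides are the same polynomial.
By the left side, a solution exists iff $z^r$ has a non-zero coefficient
for some $r\in\dom(N)$. We compute the coefficients by expanding and
adding the $2^k$ terms on the right, one at a time. No coefficient along
the way exceeds $4^kd^n$ in absolute value, so each has $O(k+n\log d)$
bits.
\end{proof}

For instance, take the domains $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. The
product in (\ref{eq:main}) is $0$ when $|T|\le1$, is $2$ for each of the
three sets of size two, and is $8$ for $T=U$. We obtain
$6z^2(1-z)+8z^3=6z^2+2z^3$. Thus six tuples use two values, two tuples use
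three, and $N=1$ is pruned.

\section{Running time}

The theorem of Bessiere {\it et al.} asserts fixed-parameter tractability,
and is now proved. Their proof also gives the explicit bound $O(2^knd)$,
so we check that this need not be given up. In this section we assume that
the values have been numbered $1$ to $k$, and that numbers outside this
range have been removed from $\dom(N)$.

All the support tests can share one pass over the sets $T$. Let $w_t$ be
the sum, over $r\in\dom(N)$, of the coefficients of $z^r$ in
$z^t(1-z)^{k-t}$. Identity (\ref{eq:main}) remains true, with the same
$U$, when $D_i$ is replaced by $\{v\}$. Hence the number of supports for
$X_i=v$ is
\[
\sum_{T\subseteq U,\ v\in T} w_{|T|}\prod_{j\ne i}|D_j\cap T| .
\]
For each $T$, we find the sizes $|D_j\cap T|$, form the $n$ products from
prefix and suffix products, and update all these sums in $O(nd)$
operations. To prune $N$, we total the full products for each size $|T|$
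and expand (\ref{eq:main}) at the end. This expansion and the weights
$w_t$ cost $O(k^2)$ operations. We thus count the supports of every value
in $O(2^knd)$ arithmetic operations.

These operations are on long integers. If the counts are not wanted, a
different pass over the same sets achieves the bound with short ones. It
uses the interval argument and the hitting set and matching view of
\nvalue\ from earlier work \citep{beldiceanu,filtering,decomposition}. It
also uses the theorem of \citet{konig}: in a bipartite graph, the largest
size of a matching equals the least size of a set of vertices that covers
all edges.

\begin{theorem}\label{thm:words}
If $U=\{1,\ldots,k\}$ and $\dom(N)\subseteq\{1,\ldots,k\}$, then domain
consistency on \nvalue\ can be enforced in $O(2^knd)$ time on a random
access machine, using $O(nd)$ words of $O(\log(n+k))$ bits.
\end{theorem}

\begin{proof}
We can turn any tuple into any other by changing one entry at a time, and
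each change alters $|\val(a)|$ by at most one. The attainable numbers of
values therefore form an interval $[\ell,u]$. Here $\ell$ is the least
size of a set $T\subseteq U$ that meets every $D_j$, and $u$ is the
largest size of a matching of variables to values in their domains. A set
of values $T$ leaves an edge at $X_j$ uncovered iff $D_j\not\subseteq T$,
so K\H{o}nig's theorem gives
\[
u=\min_{T\subseteq U}\bigl(|T|+|\{j : D_j\not\subseteq T\}|\bigr).
\]
Now replace $D_i$ by $\{v\}$, where $v\in D_i$. In the minimum for $\ell$,
the set $T$ must contain $v$. In the minimum for $u$, adding $v$ to $T$
never increases the expression. In terms of the original domains, the
interval for $X_i=v$ thus runs from
\[
\min\{|T| : v\in T,\ T\text{ meets every }D_j\}
\quad\text{to}\quad
\min_{T\ni v}\bigl(|T|+|\{j\ne i : D_j\not\subseteq T\}|\bigr).
\]
Enumerate the sets $T$ in an array of $k\le nd$ bits. For each $T$, one
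scan of the domains finds those that meet $T$ and those that lie within
it. Each of the $O(nd)$ running minima can then be updated in constant
time. Finally, keep $N=r$ iff $\ell\le r\le u$, and keep $X_i=v$ iff its
interval meets $\dom(N)$. These last tests take $O(knd)$ time.
\end{proof}

\section{Other examples}

Consider a second sequence of variables $Y_1,\ldots,Y_m$ with domains
$E_j$, and let $V=\bigcup_jE_j$. The constraint \uses\ requires each $X_i$
to equal some $Y_j$, whilst \disjoint\ requires each $X_i$ to differ from
every $Y_j$. Bessiere {\it et al.} treat the first with an automaton and
the second with a backdoor. One count covers both.

\begin{theorem}\label{thm:uses}
Let $K=V$ for \uses\ and $K=U\cap V$ for \disjoint, and let $k=|K|$.
Domain consistency on either constraint can be enforced in $O^*(3^k)$ time
and polynomial space.
\end{theorem}

\begin{proof}
For $S\subseteq K$, the number of $b\in E_1\times\cdots\times E_m$ with
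$\val(b)\cap K=S$ is
\[
e(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}
     \prod_{j=1}^m|E_j\setminus(K\setminus T)| .
\]
Indeed, $b$ is counted for those $T$ with
$\val(b)\cap K\subseteq T\subseteq S$, and the signs of these sets sum to
$1$ if $\val(b)\cap K=S$ and to $0$ otherwise. Given $b$, the $X_i$ can be
chosen independently. Hence \uses\ has
$\sum_{S\subseteq K}e(S)\prod_i|D_i\cap S|$ solutions, and \disjoint\ has
$\sum_{S\subseteq K}e(S)\prod_i|D_i\setminus S|$. Each is a sum of
integers of polynomial length over the $3^k$ pairs
$T\subseteq S\subseteq K$.
\end{proof}

This proves fixed-parameter tractability in the same parameters as the
original arguments, although those have the better factor $2^k$.

\section{Symmetry breaking}

Let $\Sigma$ be a set of permutations of a totally ordered set of values,
each of which can be evaluated in polynomial time. The constraint
$\valsym(\Sigma,[X_1,\ldots,X_n])$ holds iff
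\[
\langle X_1,\ldots,X_n\rangle\le_{\rm lex}
\langle\sigma(X_1),\ldots,\sigma(X_n)\rangle
\quad\text{for all }\sigma\in\Sigma .
\]
It is NP-hard to propagate in general \citep{walsh07}. The order of the
values in a tuple now matters, so we do not count. Instead, we observe
that backtracking rarely needs to branch.

\begin{theorem}\label{thm:sym}
Domain consistency on $\valsym(\Sigma,[X_1,\ldots,X_n])$ can be enforced
in $O^*(2^{k^2})$ time and polynomial space, where $k=|\Sigma|$. In
particular, the problem is fixed-parameter tractable in $k$.
\end{theorem}

\begin{proof}
If $n=0$, the constraint holds. Otherwise, discard each $v\in D_1$ with
$\sigma(v)<v$ for some $\sigma\in\Sigma$, as it starts no solution, and
fail if no value remains. For each remaining $v$, let
$\Sigma_v=\{\sigma\in\Sigma:\sigma(v)=v\}$. Then $(v,a_2,\ldots,a_n)$ is a
solution iff $(a_2,\ldots,a_n)$ is a solution for $\Sigma_v$. Dropping
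symmetries only weakens the constraint, so it suffices to recurse on
$X_2,\ldots,X_n$ once for each distinct inclusion-minimal set among the
$\Sigma_v$.

If there are two or more such sets, all are proper subsets of $\Sigma$. A
path in the recursion therefore branches at most $k$ times, each time in
at most $\min(d,2^k)$ ways. The depth is at most $n$, so there are at most
$(n+1)2^{k^2}$ calls, each doing polynomial work. Only the current path
and its pending choices are stored.
\end{proof}

A call is determined by a position and a subset of $\Sigma$. Caching the
answers thus gives $O^*(2^k)$ time in exponential space, which is in
essence the automaton of Bessiere {\it et al.} It is the restriction to
minimal sets that lets us do without this table.

If $\Sigma$ is a group with all its elements listed, then every set in the
recursion is a subgroup. Each branching then at least halves the current
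set, so there are at most $(n+1)d^{\log_2k}$ calls. In this case the same
algorithm runs in quasi-polynomial time.

\section{Other related work}

The technique behind (\ref{eq:main}) is classical. For $n\le k$, comparing
the coefficients of $z^n$ gives the formula of \citet{ryser} for the
permanent of the variable--value incidence matrix. \citet{kohn} and
\citet{karp} used inclusion--exclusion to save the space taken by dynamic
programming over subsets, and \citet{bhk} developed the method for
covering and partitioning problems. Our contribution is to apply it to
this propagation theorem, which we have not seen done before. In
constraint programming, solution counts are used to guide search
\citep{pqz}, and \citet{lobianco} estimate them for \nvalue\ and related
constraints under a probabilistic model.

We know of two earlier routes to the fixed-parameter tractability in
Theorem~\ref{thm:nvalue}. The automaton of \citet{source} is quick to
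describe, but it must be combined with a propagation algorithm, or a
reachability computation, over $n$ layers of up to $2^k$ states. The other
route is implicit in \citet{filtering} and is the one followed in
Theorem~\ref{thm:words}. It needs the interval argument, hitting sets and
some matching theory. The proof of Theorem~\ref{thm:nvalue} needs only
linearity of expectation.

Later work on \nvalue\ has looked at preprocessing. \citet{szeider} showed
that its consistency problem has no polynomial kernel in the number of
values unless the polynomial hierarchy collapses. \citet{gs} gave a
polynomial kernel for the ``at most'' variant in the number of holes in
the domains. They also state the standard reduction from propagation to
the existence of a solution that we have used.

For value symmetry, the survey of \citet{walsh10} refers back to the
automaton proof. The step from $\Sigma$ to $\Sigma_v$ is the transition of
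that automaton, and passing to stabilizers is also central to the search
trees of \citet{getree}. Our count of the calls is an instance of the
bounded search tree method \citep{df}.

\section{Conclusions}

We have derived the fixed-parameter tractability of \nvalue\ in the number
of values from a single counting identity. The resulting propagator keeps
the factor $2^k$, runs in polynomial space, and reports how many supports
each value has. We have also given short polynomial space algorithms for
\uses, \disjoint\ and \valsym, with a worse dependence on their parameters
than the originals. The exact counts might be useful in branching
heuristics when there are few values. We leave open whether \valsym\ can
be propagated in $O^*(2^{|\Sigma|})$ time and polynomial space
simultaneously.

\begin{thebibliography}{99}
\small

\bibitem[Beldiceanu(2001)]{beldiceanu}
Beldiceanu, N. 2001. Pruning for the minimum constraint family and for the
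number of distinct values constraint family. In {\it Proc.\ CP}, 211--224.

\bibitem[Bessiere et~al.(2006)]{filtering}
Bessiere, C.; Hebrard, E.; Hnich, B.; Kiziltan, Z.; and Walsh, T. 2006.
Filtering algorithms for the NValue constraint. {\it Constraints}
11(4):271--293.

\bibitem[Bessiere et~al.(2008)]{source}
Bessiere, C.; Hebrard, E.; Hnich, B.; Kiziltan, Z.; Quimper, C.-G.; and
Walsh, T. 2008. The parameterized complexity of global constraints. In
{\it Proc.\ AAAI}, 235--240. arXiv:0903.0467.

\bibitem[Bessiere et~al.(2010)]{decomposition}
Bessiere, C.; Katsirelos, G.; Narodytska, N.; Quimper, C.-G.; and Walsh,
T. 2010. Decomposition of the NValue constraint. In {\it Proc.\ CP},
114--128. Earlier version: arXiv:0909.3273.

\bibitem[Bj\"orklund et~al.(2009)]{bhk}
Bj\"orklund, A.; Husfeldt, T.; and Koivisto, M. 2009. Set partitioning via
inclusion--exclusion. {\it SIAM Journal on Computing} 39(2):546--563.

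\bibitem[Downey and Fellows(1999)]{df}
Downey, R.~G., and Fellows, M.~R. 1999. {\it Parameterized Complexity}.
Springer.

\bibitem[Gaspers and Szeider(2011)]{gs}
Gaspers, S., and Szeider, S. 2011. Kernels for global constraints. In
{\it Proc.\ IJCAI}. arXiv:1104.2541.

\bibitem[Karp(1982)]{karp}
Karp, R.~M. 1982. Dynamic programming meets the principle of inclusion and
exclusion. {\it Operations Research Letters} 1(2):49--51.

\bibitem[Kohn et~al.(1977)]{kohn}
Kohn, S.; Gottlieb, A.; and Kohn, M. 1977. A generating function approach
to the traveling salesman problem. In {\it Proc.\ ACM Annual Conference},
294--300.

\bibitem[K\H{o}nig(1931)]{konig}
K\H{o}nig, D. 1931. Gr\'afok \'es m\'atrixok. {\it Matematikai \'es
Fizikai Lapok} 38:116--119.

\bibitem[Lo~Bianco et~al.(2019)]{lobianco}
Lo~Bianco, G.; Lorca, X.; and Truchet, C. 2019. Estimating the number of
solutions of cardinality constraints through range and roots
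decompositions. In {\it Proc.\ CP}.

\bibitem[Pachet and Roy(1999)]{pachet}
Pachet, F., and Roy, P. 1999. Automatic generation of music programs. In
{\it Proc.\ CP}, 331--345.

\bibitem[Pesant et~al.(2012)]{pqz}
Pesant, G.; Quimper, C.-G.; and Zanarini, A. 2012. Counting-based search:
Branching heuristics for constraint satisfaction problems. {\it Journal of
Artificial Intelligence Research} 43:173--210.

\bibitem[Quimper and Walsh(2007)]{qw}
Quimper, C.-G., and Walsh, T. 2007. Decomposing global grammar
constraints. In {\it Proc.\ CP}.

\bibitem[R\'egin(1994)]{regin}
R\'egin, J.-C. 1994. A filtering algorithm for constraints of difference
in CSPs. In {\it Proc.\ AAAI}, 362--367.

\bibitem[Roney-Dougal et~al.(2004)]{getree}
Roney-Dougal, C.~M.; Gent, I.~P.; Kelsey, T.; and Linton, S. 2004.
Tractable symmetry breaking using restricted search trees. In
{\it Proc.\ ECAI}.

\bibitem[Ryser(1963)]{ryser}
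Ryser, H.~J. 1963. {\it Combinatorial Mathematics}. Mathematical
Association of America.

\bibitem[Szeider(2011)]{szeider}
Szeider, S. 2011. Limits of preprocessing. In {\it Proc.\ AAAI}.
arXiv:1104.5566.

\bibitem[Walsh(2007)]{walsh07}
Walsh, T. 2007. Breaking value symmetry. In {\it Proc.\ CP}.

\bibitem[Walsh(2010)]{walsh10}
Walsh, T. 2010. Parameterized complexity results in symmetry breaking.
arXiv:1009.1174.

\end{thebibliography}
\end{document}
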